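# Hidden State Differential Privacy for Multi-Convex Block Coordinate Descent: A Noise Threshold Independent of the Number of Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the privacy of the last iterate of differentially private mini-batch block coordinate descent (DP-MBCD) on multi-convex problems. The accountant of Chen and Liu treats one block at a time, and we show that it fails when the blocks interact. We prove a Gaussian differential privacy accountant that allows interacting blocks, proximal steps and any noise schedule. Suppose that each block has diameter at most $R$ and convexity modulus $m\ge0$, that the coupling between blocks is $\kappa$, and that the noise variance is $2\eta o$ for step size $\eta$. If $\kappa\le c\,(m+o/R^2)$ for a universal constant $c$, the privacy loss is bounded independently of the number of epochs, the dimension and the number of blocks, even when the objective is jointly non-convex. The threshold and the worst-case bound are both optimal up to universal constants.

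## 1 Introduction

A trained model can reveal the records it was trained on, and differential privacy is the standard way to limit this risk. The usual analysis of noisy gradient methods [Abadi et al., 2016] pays for every iterate, so its guarantee deteriorates as training continues.

The hidden state assumption gives the adversary only the last iterate. The privacy loss then converges for strongly convex objectives [Chourasia et al., 2021, Ye and Shokri, 2022]. It also converges on bounded domains [Altschuler and Talwar, 2022, Chien and Li, 2024], but those bounds grow with the diameter of the whole domain. For $p$ blocks of diameter $R$, this diameter is $\sqrt p\,R$.

Chen and Liu [2025, Theorem 4.6] state a convergent bound for DP-MBCD on objectives that are convex in each block separately. Their proof regards the other blocks as fixed. Those blocks depend on the data, however, and they can store information and return it later. Proposition 4.1 shows that the bound fails for this reason.

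We determine, up to universal constants, how much interaction a convergent bound can tolerate if it is to hold for any number of blocks. Our contributions are as follows:

- We prove an accountant for interacting blocks under any noise schedule (Theorem 4.5). Without interaction, it is at least as tight as the recursion behind Theorem 4.6 of Chen and Liu (Proposition 4.6).
- We show that noise acts like an additional strong convexity of order $o/R^2$. For merely multi-convex problems with $\kappa R^2\le o/3001$ and $8\eta o\le R^2$, the Rényi loss of order $\alpha$ is
$$O\Big(\frac{\alpha\eta S_g^2}{b^2o}+\frac{\alpha S_g^2R^2}{n^2o^2}\Big)$$
for any number of epochs and blocks (Corollary 4.7). Here $n$ is the sample size, $b$ the batch size and $S_g$ the gradient sensitivity.
- We prove matching lower bounds (Theorem 4.8). Above a constant multiple of the threshold, the worst-case loss grows linearly in the number of epochs.

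**Terminology and Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\Phi$ for the standard normal distribution function, and $I=\Phi'\circ\Phi^{-1}$. A mechanism is $\mu$-GDP if its outputs $\theta,\theta'$ on any two datasets that differ in one record satisfy
$$\mathbb Eh(\theta')\le\Phi\big(\Phi^{-1}(\mathbb Eh(\theta))+\mu\big)\tag{1}$$
for all measurable $h$ with values in $[0,1]$. This implies $(\alpha,\alpha\mu^2/2)$-Rényi differential privacy (RDP) for every $\alpha>1$ [Dong et al., 2022]. Appendix A lists the main symbols.

## 2 Related Works

**Hidden State Assumption.** Privacy amplification by iteration is due to Feldman et al. [2018]. Bok et al. [2024] gave its GDP form, including cyclic batches. The closest bounds, written for a product of $p$ blocks, behave as follows.

| Work | Objective | RDP bound after many epochs |
|---|---|---|
| Ye and Shokri [2022], Bok et al. [2024] | jointly strongly convex | independent of $p$ |
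| Altschuler and Talwar [2022], Bok et al. [2024] | jointly convex | has a term of order $\alpha S_g\sqrt pR/(no)$ |
| Chien and Li [2024], full batch | $\beta$-smooth | at least of order $\alpha\beta pR^2/o$ |
| Kong and Ribero [2024] | weakly convex, composite | linear in the epochs, or at least of order $\alpha pR^2/(\eta o)$ |
| Corollary 4.7 | multi-convex, $\kappa R^2\lesssim o$ | one-step cost plus $O(\alpha S_g^2R^2/(no)^2)$ |

Asoodeh and Diaz [2023] and Daeijavad and Asoodeh [2026] obtain non-convex privacy and mixing bounds, also in terms of the whole diameter. Annamalai [2024] and Cebere et al. [2024] give non-convex settings in which hiding the iterates does not help. We know of no earlier valid bound for jointly non-convex multi-convex problems that is uniform in both the number of epochs and $p$.

**Isoperimetry and Contraction.** Our proof adapts several known ideas. The inequality (10) below is a discrete version of the reverse isoperimetric inequality of Bakry and Ledoux [1996]. Milman [2010] and Ledoux [2011] derive isoperimetry from concentration under a curvature bound. The preprint [UFI, 2027] combines isoperimetry with a reverse inequality to obtain $L^1$ gradient bounds for Langevin diffusions, and Lemma B.3 uses the same combination.

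**Weakly Interacting Systems.** High-temperature conditions are known to give contraction [Eberle, 2016, Monmarché, 2022] and log-Sobolev inequalities independent of the system size [Bauerschmidt and Bodineau, 2019]. We also borrow two devices from statistical physics. The upper bound removes the influence of one block on the others, as in the cavity method. The lower bound uses a critical Curie–Weiss model.

## 3 Preliminary

### 3.1 Private Multi-Convex Problem

Each record contributes a loss in the released blocks $\theta=(\theta_1,\dots,\theta_p)$, with $\theta_i\in\mathbb R^{d_i}$, and in hidden parameters $\phi$. The loss is convex in each block when the rest are fixed. Writing $f_{\mathcal B}$ for the average loss on a set $\mathcal B$ of records, the problem for a dataset $\mathcal D$ is
$$\min_{\theta,\phi}\ f_{\mathcal D}(\theta,\phi)+\sum_{i=1}^pr_i(\theta_i).$$
The regularizers $r_i$ are closed, proper and convex. Let $\mathcal C_i$ be the closure of the domain of $r_i$, let $\mathcal C=\prod_i\mathcal C_i$, and let $R\in(0,\infty]$ bound the diameter of each $\mathcal C_i$. At the start of each iteration, the hidden parameters are recomputed as a function $\phi_{\mathcal B}(\theta)$ of the batch and the current released parameters, for example by exact minimization.

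### 3.2 Case Study

The following problems satisfy Assumption 4.2 below with $L_F=L_T=1$.

**Multi-affine models.** Take $f=-\frac12\theta^\top Q\theta-\langle z,\theta\rangle$ on a box, where $z$ is a record of norm at most $S_g/2$ and $Q\neq0$ is symmetric with zero diagonal. Simultaneous updates have coupling $\kappa=\|Q\|$. The objective is non-convex, and the full gradient step is expansive.

**Nonnegative matrix factorization.** A user rates a set $\Omega$ of at most $q$ items, with ratings $M_i\in[0,1]$. The user's loss is
$$\tfrac12\sum_{i\in\Omega}(\langle\phi,\theta_i\rangle-M_i)^2+\tfrac\gamma2\|\phi\|^2 .$$
The hidden user factor $\phi$ and the released item factors $\theta_i$ lie in the nonnegative part of the unit ball, so all residuals lie in $[-1,1]$. Hence $\nabla_\phi f$ is $2\sqrt q$-Lipschitz in $\theta$, and the minimizer $\phi(\theta)$ is $2\sqrt q/\gamma$-Lipschitz. Likewise, $\nabla_\theta f$ is $2\sqrt q$-Lipschitz in $\phi$. For $\eta\le2$ we may take $R=\sqrt2$, $S_g=2\sqrt q$ and $\kappa=4q/\gamma$. These values do not depend on the rank or the number of items.

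## 4 Privacy of Mini-Batch Block Coordinate Descent

### 4.1 Update Scheme

The $n$ records are partitioned once into $\ell=n/b$ batches, which are visited cyclically for $K$ epochs. Put $N=K\ell$. Iteration $t=k\ell+j+1$, where $0\le k<K$ and $0\le j<\ell$, uses batch $\mathcal B_j$ and a prescribed variance $\sigma_t^2=2\eta\,o(k,j)>0$. From a data-independent, possibly random $\theta^0\in\mathcal C$, DP-MBCD computes
$$\theta_i^t=T_i\big(F_{t,i}(\theta_i^{t-1};\theta^{t-1},\theta^t)+\sigma_t\xi_{t,i}\big),\qquad i=1,\dots,p,\tag{2}$$
and releases $\theta^N$. Here $T_i=\mathrm{Prox}_{\eta,r_i}$, the $\xi_{t,i}$ are independent standard Gaussian vectors, and
$$F_{t,i}(w;x,z)=w-\eta\nabla_if_{\mathcal B_j}\big(z_1,\dots,z_{i-1},w,x_{i+1},\dots,x_p,\phi_{\mathcal B_j}(x)\big).$$
The only structural fact we use is that $F_{t,i}$ depends on $z$ only through $z_1,\dots,z_{i-1}$. Simultaneous updates, which do not use $z$, are therefore covered too.

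Put $s=\eta S_g/b$. If the differing record is in batch $j_0$, let $s_t=s$ when iteration $t$ uses that batch, and $s_t=0$ otherwise.

Let $L_F$ be the Lipschitz constant of a block's gradient step in its own variable. Theorem 4.6 of Chen and Liu unrolls the recursion in their Corollary 4.5 and Lemma C.3. With proximal Lipschitz constant $L_T=1$, which is valid for every convex regularizer, that recursion gives the Rényi bound $\alpha e_N/2$, where $v_0=e_0=0$ and
$$v_t=L_F^2v_{t-1}+\sigma_t^2,\qquad e_t=\begin{cases}e_{t-1}+s^2/\sigma_t^2,&s_t=s,\\ e_{t-1}L_F^2v_{t-1}/v_t,&s_t=0.\end{cases}\tag{3}$$
For constant noise, $v_t$ is increasing. If also $L_F<1$ and $\ell\ge2$, then $e_N$ is bounded in $K$.

**Proposition 4.1 (Blockwise accounting fails).** *There is a two-block problem with $L_F<1$ whose Rényi loss under constant noise $\sigma$ is at least $\alpha Ks^2/(4\ell\sigma^2)$, for fixed or random partitions.*

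*Proof.* Take $f=\frac m2(\theta_1-\theta_2)^2-S_gz\theta_1$ with records $z\in[-\frac12,\frac12]$, no regularizer, $\theta^0=0$ and $0<\eta m<1$. Then $L_F=1-\eta m$. Let one record be $\pm\frac12$ and the others $0$. By (2), iteration $t$ adds $\pm s_t/2+\sigma(\xi_{t,1}+\xi_{t,2})$ to the statistic $(1-\eta m)\theta_1+\theta_2$. Its final law is $\mathcal N(\pm Ks/2,\,2N\sigma^2)$ for every partition. The Rényi divergence of these two laws is the stated quantity. ∎

### 4.2 Privacy Accounting Analysis

A valid accountant must therefore measure the interaction. Write $F_t(w;x,z)=(F_{t,i}(w_i;x,z))_{i\le p}$.

**Assumption 4.2.** The following hold for every batch and all arguments in $\mathcal C$.

(a) *Block regularity.* Each $F_{t,i}(\cdot\,;x,z)$ is $L_F$-Lipschitz and each $T_i$ is $L_T$-Lipschitz, where $L_F>0$ and $0<L_T\le1$.

(b) *Coupling.* There are $\kappa_1,\kappa_2\ge0$ with $\kappa=\kappa_1+\kappa_2<1/\eta$ such that
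$$\|F_t(w;x,z)-F_t(w;x',z')\|\le\eta\kappa_1\|x-x'\|+\eta\kappa_2\|z-z'\|.$$

(c) *Sensitivity.* Replacing one record of the batch changes $F_t(w;x,z)$ by at most $s$ in norm.

For convex $\beta$-smooth blocks and $\eta\le2/\beta$, we may take $L_F=1$. For $m$-strongly convex blocks and $\eta<1/\beta$, we may take $L_F=1-\eta m$. If there are no hidden parameters and $\nabla_if$ is $\kappa_{ij}$-Lipschitz in block $j\ne i$, then $\kappa_1$ and $\kappa_2$ can be the spectral norms of the strictly upper and lower triangular parts of $(\kappa_{ij})$.

A full iteration has Lipschitz constant at most
$$L=L_1L_2,\qquad L_1=L_F+\eta\kappa_1,\qquad L_2=\frac{L_T}{1-\eta\kappa_2}.$$
For merely multi-convex problems, $L$ exceeds $1$ as soon as $\kappa>0$. The noise nevertheless produces contraction over longer stretches.

**Definition 4.3 (Window).** The iterations $t+1,\dots,t+M$ form a *window* if
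$$L_F\le1,\qquad M\ge12000,\qquad\eta\kappa M\le\tfrac12,\qquad\min_{t<q\le t+M}\sigma_q^2\ge\frac{3000R^2}M .$$

Call $h$ a *test function* if it is $C^1$ with bounded gradient, and put $P_{t,t'}h(x)=\mathbb E[h(\theta^{t'})\mid\theta^t=x]$. Appendix B.1 reduces the analysis to smooth maps $F_t$ and $T_i$.

**Lemma 4.4 (Contraction over a window).** *For smooth maps satisfying Assumption 4.2(a) and (b) everywhere, every window, every test function $h$ and every $x\in\mathcal C$,*
$$\|\nabla P_{t,t+M}h(x)\|\le0.49\,P_{t,t+M}\|\nabla h\|(x).$$

The proof is in Appendix B.4. We now state the main theorem.

**Theorem 4.5.** *Under Assumption 4.2, let $\mathcal U$ be the set of $u\in[0,\infty)^N$ such that*

1. $\sum_t\sigma_t^2u_t^2\le1$;
2. $u_t\le Lu_{t+1}$ *for* $1\le t<N$;
3. $u_t\le\frac12u_{t+M+1}$ *whenever $t+1,\dots,t+M$ is a window and $1\le t<N-M$.*

*Define*
$$\mu_K(j_0)=\frac{\eta S_g}b\,\max_{u\in\mathcal U}\sum_{k=0}^{K-1}u_{k\ell+j_0+1}.\tag{4}$$
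*For a fixed partition with the differing record in batch $j_0$, the output of DP-MBCD satisfies (1) with $\mu=\mu_K(j_0)$. For a uniformly random partition, it satisfies $(\alpha,\varepsilon_K(\alpha))$-RDP for every $\alpha>1$, where*
$$\varepsilon_K(\alpha)=\frac1{\alpha-1}\log\Big(\frac bn\sum_{j_0=0}^{\ell-1}e^{(\alpha-1)\alpha\mu_K(j_0)^2/2}\Big).$$

*Proof Sketch.* Fix a test of the output, and let $u_t$ be its normalized response to a perturbation of iteration $t$. Gaussian integration by parts gives constraint 1, the chain rule gives constraint 2, and Lemma 4.4 gives constraint 3. We then interpolate between the two datasets. Appendix B gives the complete proof.

The accountant (4) is a convex program in $N$ variables. Its first two constraints already recover earlier bounds.

**Proposition 4.6.** *(a) If $\kappa=0$ and $L_T=1$, then $\mu_K(j_0)^2\le e_N$ for every noise schedule, with $e_N$ as in (3).*

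*(b) If $z_t=Lz_{t-1}+s_t-a_t\ge0$ and $z_0=z_N=0$, then $\mu_K(j_0)^2\le\sum_ta_t^2/\sigma_t^2$.*

The proof is in Appendix D. The right side in (b) is the shift bound of Feldman et al. [2018] and Bok et al. [2024], started at initialization. Constraint 3 is the new ingredient.

### 4.3 Convergence of Privacy Loss and Noise Calibration

**Corollary 4.7.** *Suppose that Assumption 4.2 holds with $L_F=1-\eta m$ for some $m\ge0$, and that $o(k,j)\ge o>0$ throughout. In each of the two cases below, for all $K$, $p$ and $d_1,\dots,d_p$,*
$$\mu_K(j_0)\le\frac{S_g}b\sqrt{\frac\eta{2o}}\,\min\Big\{1,\frac2{\sqrt{\ell-j_0}}\Big\}+\Delta .$$

*(a) If $\kappa R^2\le o/3001$ and $8\eta o\le R^2$, one may take $\Delta=91\,S_gR/(no)$.*

*(b) If $\kappa<m$, one may take $\Delta=2S_g/\big(n\sqrt{o(m-\kappa)}\big)$.*

*In particular, put $\lambda=m+o/R^2$. If $8\eta o\le R^2$ and $\kappa\le\lambda/6002$, then DP-MBCD is $\mu$-GDP for every $K$, with*
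$$\mu=\frac{S_g}b\sqrt{\frac\eta{2o}}+\frac{130\,S_g}{n\sqrt{o\lambda}}.\tag{5}$$

The proof is in Appendix B.6. The first term of (5) is the cost of a single noisy step. Case (b) is the contractive regime, which earlier methods also reach. In case (a), every iteration may be expansive.

Case (a) gives a calibration rule that does not involve $K$ or $p$. Provided $8\eta o\le R^2$, a target $\mu$ is met whenever
$$o\ge\max\Big\{3001\,\kappa R^2,\ \frac{2\eta S_g^2}{b^2\mu^2},\ \frac{182\,S_gR}{n\mu}\Big\}.$$

**Theorem 4.8 (Optimality).** *Fix $n,b,\eta,S_g>0$, $m\ge0$, $R<\infty$ and a constant noise level $o$. Put $\bar\lambda=m+16o/R^2$, and suppose that $\eta\bar\lambda<\frac12$. Consider all multi-convex problems, with any number of blocks and any data-independent initialization, that satisfy Assumption 4.2 with $L_F=1-\eta m$, $L_T=1$ and coupling at most $\kappa$.*

*(a) If $\kappa\ge\bar\lambda/(1-\eta\bar\lambda)$, there is $c>0$ such that, for every $K$, one of these problems has Rényi loss at least $cK-1$ at every order $\alpha>1$. This holds for fixed and for random partitions.*

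*(b) For any $\kappa\ge0$, if all these problems are $\mu$-GDP for every $K$ and every fixed partition, then*
$$\mu\ge\max\Big\{\frac{S_g}b\sqrt{\frac\eta{2o}},\ \frac{S_g}{2n\sqrt{o\bar\lambda}}\Big\}.$$

The proof is in Appendix C. Since $\lambda\le\bar\lambda\le16\lambda$, the critical coupling is $\Theta(m+o/R^2)$. For fixed partitions, the bound (5) is optimal up to a universal factor.

## 5 Discussion and Future Works

**Applicability.** Corollary 4.7(a) is a high-noise condition relative to the coupling. It does not restrict the size of the gradients, and it restricts the curvature within a block only through the step size. Theorem 4.8 shows that some such condition is necessary for a bound that is uniform in $K$ and $p$. For fixed $p$, diameter-based bounds remain available above the threshold. They can also be numerically smaller than (5) when $p$ is small.

**Neural Networks.** We require a Lipschitz coupling, and hidden parameters that carry no state between iterations. We have not verified these conditions for the lifted ReLU networks of Chen and Liu, and we claim no guarantee for them.

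**Further Extensions.** Our constants are large and are not optimized. For $m=0$ and small steps, they place the critical value of $\kappa R^2/o$ between $1/3001$ and $16$. Its exact value remains open, and we do not analyze utility.

## 6 Conclusion

Convexity of each block does not by itself make the hidden state privacy loss converge. For a bound that is uniform in the number of blocks, the deciding quantity is the ratio of the coupling to $m+o/R^2$. When this ratio is small, DP-MBCD has a bounded, order-optimal privacy loss, including on jointly non-convex problems. When it is large, the worst-case loss grows linearly in the number of epochs.

## A Notation Table

| Symbol | Meaning |
|---|---|
| $\ell,\ K,\ N$ | batches per epoch, epochs, iterations |
| $p,\ R,\ \mathcal C$ | number of blocks, bound on a block's diameter, product domain |
| $\sigma_t^2,\ s_t$ | noise variance and sensitivity of iteration $t$ |
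| $\kappa,\ m$ | coupling and block convexity modulus |
| $L=L_1L_2$ | Lipschitz bound for one iteration |
| $\Lambda=1/(1-\eta\kappa)$ | upper bound on $L_1$, $L_2$ and $L$ when $L_F\le1$ |

## B Privacy Loss Analysis

We use two standard facts about a standard Gaussian vector $\xi$ and a $C^1$ function $g$.

- *Gaussian concentration.* If $\|\nabla g\|\le a$, then $\mathbb Ee^{y(g(\xi)-\mathbb Eg(\xi))}\le e^{a^2y^2/2}$ for all real $y$.
- *The inequality of Bobkov [1997].* If $0\le g\le1$, then $I(\mathbb Eg)\le\mathbb E\sqrt{I(g)^2+\|\nabla g\|^2}\le\mathbb EI(g)+\mathbb E\|\nabla g\|$.

### B.1 Smoothing and Derivatives

Extend $F_t$ to all arguments by projecting each block of each argument onto $\mathcal C_i$. Then convolve $F_t$ and $T_i$ with smooth, compactly supported probability densities, using the same densities for both datasets. This preserves Assumption 4.2 and the triangular dependence on $z$. By convexity, $T_i$ still takes values in $\mathcal C_i$.

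As the supports shrink, the maps converge uniformly, so the iterates converge pathwise. It suffices to prove (1) for test functions with values in $(0,1)$, because they approximate every measurable $h$ with values in $[0,1]$ in $L^1$ of both output laws. For these functions, (1) passes to the limit. We therefore assume from now on that all maps are smooth.

Along a trajectory, let $A_t,B_t,C_t$ be the derivatives of $F_t$ in $w,x,z$, and let $G_t$ be the derivative of $(T_i)_{i\le p}$. The matrices $A_t$ and $G_t$ are block diagonal, and
$$\|A_t\|\le L_F,\qquad\|B_t\|\le\eta\kappa_1,\qquad\|C_t\|\le\eta\kappa_2,\qquad\|G_t\|\le L_T.$$
Put $H_t=(\mathrm{Id}-G_tC_t)^{-1}G_t$, so that $\|H_t\|\le L_2$. Differentiating (2) gives
$$\frac{\partial\theta^t}{\partial\xi_t}=\sigma_tH_t,\qquad J_t:=\frac{\partial\theta^t}{\partial\theta^{t-1}}=H_t(A_t+B_t).\tag{6}$$
These derivatives are bounded. We may therefore differentiate under expectations, and $P_{t,t'}$ maps test functions to test functions.

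### B.2 The Response of a Test

Call a random vector $e=(e_1,\dots,e_p)$ *admissible at time $t$* if $\|e\|\le1$ and each $e_i$ is a function of $\theta^0,\xi_1,\dots,\xi_{t-1},\xi_{t,1},\dots,\xi_{t,i-1}$. For a test function $h$ with values in $(0,1)$, define
$$U_t=\frac1{\sigma_t}\sup_{e\text{ admissible}}\mathbb E\big\langle e,\nabla_{\xi_t}[h(\theta^N)]\big\rangle\ge0,\qquad D_t=\mathbb E\|\nabla P_{t,N}h(\theta^t)\|.$$

**Lemma B.1.** *For any initial law,*
$$\sum_t\sigma_t^2U_t^2\le I(\mathbb Eh(\theta^N))^2,\qquad U_t\le L_2D_t,\qquad D_{t-1}\le L_1U_t.$$

*Proof.* Choose admissible vectors $e_t$ and numbers $c_t\ge0$ with $\sum_tc_t^2=1$. Put
$$W=\sum_tc_t\langle e_t,\xi_t\rangle,\qquad V=\sum_tc_t^2\|e_t\|^2\le1.$$
Conditioning successively in the order of the updates gives $\mathbb Ee^{yW-y^2V/2}=1$ for all $y$. Hence $W'=W+\sqrt{1-V}\,\zeta$ is standard normal when $\zeta$ is an independent standard normal variable.

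Abbreviate $h=h(\theta^N)$ and put $w=\Phi^{-1}(1-\mathbb Eh)$. Since $e_{t,i}$ does not depend on $\xi_{t,i}$, Gaussian integration by parts gives
$$\sum_tc_t\mathbb E\langle e_t,\nabla_{\xi_t}h\rangle=\mathbb E[hW]=\mathbb E[hW']\le\mathbb E(W'-w)_++w\,\mathbb Eh=I(\mathbb Eh).$$
Taking suprema over the $e_t$ and then over $(c_t)$ proves the first claim.

By (6) and conditioning on the first $t$ iterations,
$$\sigma_t^{-1}\mathbb E\langle e,\nabla_{\xi_t}h\rangle=\mathbb E\langle H_te,\nabla P_{t,N}h(\theta^t)\rangle.\tag{7}$$
This proves the second claim. For the third, let $\nu$ be the unit vector in the direction of $\nabla P_{t-1,N}h(\theta^{t-1})$, or zero if that gradient vanishes. Then
$$D_{t-1}=\mathbb E\langle H_t(A_t+B_t)\nu,\nabla P_{t,N}h(\theta^t)\rangle.$$
Block row $i$ of $A_t+B_t$ depends only on $\theta^{t-1}$ and $\theta_1^t,\dots,\theta_{i-1}^t$. Thus $(A_t+B_t)\nu/L_1$ is admissible, and (7) completes the proof. ∎

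### B.3 From Concentration to Contraction

**Lemma B.2.** *If a real random variable $\Psi$ satisfies $\mathbb Ee^{y(\Psi-\mathbb E\Psi)}\le e^{y^2/8}$ for all real $y$, then $I(\mathbb E\Phi(\Psi))\le\frac53\mathbb E\Phi'(\Psi)$.*

*Proof.* Both sides are unchanged when $\Psi$ is replaced by $-\Psi$, so assume that $w=-\mathbb E\Psi\ge0$. Put $Y=\Psi+w$ and
$$q(y)=\mathbb E\Phi'(y-Y)=\Phi'(y)e^{\Gamma(y)},\qquad\Gamma(y)=\log\mathbb Ee^{yY-Y^2/2}.$$
Then $q(w)=\mathbb E\Phi'(\Psi)$ and $\int_w^\infty q=\mathbb E\Phi(\Psi)$. The function $\Gamma$ is convex and satisfies
$$-\tfrac18\le\Gamma(y)\le\tfrac1{10}y^2.\tag{8}$$
The lower bound follows from Jensen's inequality and $\mathbb EY^2\le\frac14$. The upper bound follows from $-Y^2/2\le-yY/5+y^2/50$ and the hypothesis.

If $\frac53q(w)\ge\Phi'(0)$, there is nothing to prove. Otherwise, define $a>0$ by $\Phi'(a)=\frac53q(w)$. By (8),
$$a^2=w^2-2\Gamma(w)-2\log\tfrac53\le w^2-\tfrac12,$$
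so $w>0$ and $w-a\ge1/(4w)$. For $x\ge0$, convexity and (8) give
$$\Gamma(w+x)-\Gamma(w)\le\frac x{w+x}\Big(\frac{(2w+x)^2}{10}+\frac18\Big)\le\frac{2wx}5+\frac{x^2}{10}+\frac x{8w}.$$
Consequently,
$$\log\frac{q(w+x)}{q(w)}\le-\Big(\frac{3w}5-\frac1{8w}\Big)x-\frac{2x^2}5\le-a\,\frac{3x}5-\frac12\Big(\frac{3x}5\Big)^2.$$
This says that $q(w+x)\le\frac35\Phi'(a+3x/5)$. Integrating over $x\ge0$ yields $\mathbb E\Phi(\Psi)\le\Phi(-a)$. Since $I$ increases on $[0,\frac12]$, we obtain $I(\mathbb E\Phi(\Psi))\le\Phi'(a)$. ∎

Call a random vector $X$ *$v$-concentrated* if $\mathbb Ee^{y(g(X)-\mathbb Eg(X))}\le e^{vy^2/2}$ for all real $y$ and all $1$-Lipschitz test functions $g$. Put $\Lambda=1/(1-\eta\kappa)$. When $L_F\le1$, each of $L_1$, $L_2$ and $L$ is at most $\Lambda$.

**Lemma B.3.** *Let $L_F\le1$, $\sigma_1=\dots=\sigma_k=\sigma$ and $1\le k'<k$. Suppose that $\theta^{k-k'}$ is $v$-concentrated given $\theta^0=x$, and that $4v\Lambda^{2k'}\le k'\sigma^2$. Then every test function $g$ satisfies*
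$$\|\nabla P_{0,k}g(x)\|\le\tfrac53\Lambda^{k+k'}\sqrt{k'/k}\;P_{0,k}\|\nabla g\|(x).\tag{9}$$

*Proof.* Let $h$ be a test function with values in $(0,1)$. Apply Lemma B.1 to $j$ consecutive iterations from a deterministic point. Its last two inequalities give $D_0\le\Lambda^jU_q$ for each of the $j$ indices $q$. Its first inequality then gives
$$\|\nabla P_{t,t+j}h\|\le\frac{\Lambda^j}{\sigma\sqrt j}\,I(P_{t,t+j}h).\tag{10}$$
Thus $\psi=\Phi^{-1}(P_{k-k',k}h)$ is $\Lambda^{k'}/(\sigma\sqrt{k'})$-Lipschitz, and Lemma B.2 applies to $\Psi=\psi(\theta^{k-k'})$. By (6), the gradient of $h(\theta^k)$ in the last $k'$ noise vectors has norm at most $\sigma\sqrt{k'}\Lambda^{k'}\|\nabla h(\theta^k)\|$. Lemma B.2 and Bobkov's inequality therefore give, at $x$,
$$I(P_{0,k}h)\le\tfrac53P_{0,k-k'}I(P_{k-k',k}h)\le\tfrac53\Big(P_{0,k}I(h)+\sigma\sqrt{k'}\Lambda^{k'}P_{0,k}\|\nabla h\|\Big).$$
Combine this with (10) for $j=k$, and apply the result to $h_y=\Phi((g-y)/\epsilon)$ for $y\in\mathbb R$. Pointwise,
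$$\int\nabla h_y\,dy=\nabla g,\qquad\int\|\nabla h_y\|\,dy=\|\nabla g\|,\qquad\int I(h_y)\,dy=\epsilon.$$
Integrating over $y$ and letting $\epsilon\to0$ proves (9). ∎

### B.4 Proof of Lemma 4.4

Relabel the window as $1,\dots,M$, and put $\sigma^2=3000R^2/M\le R^2/4$. Split each noise vector into independent Gaussian parts of variances $\sigma^2$ and $\sigma_t^2-\sigma^2$. Condition on the second parts and add them to the maps $F_t$. This leaves Assumption 4.2(a) and (b) intact, and the desired inequality survives averaging. We may thus assume that $\sigma_t=\sigma$.

Since $\log\Lambda\le1/(2M-1)$ and $M\ge12000$,
$$k\sigma^2\le yR^2\quad\text{implies}\quad\Lambda^k\le e^{y/5999}.\tag{11}$$
In particular, $\Lambda^M\le1.65$. Put $k_0=\lceil16R^2/\sigma^2\rceil$. Then $16R^2\le k_0\sigma^2\le16.25R^2$ and $\Lambda^{k_0}\le1.003$.

Steps 1 to 3 prove that any $k_0$ consecutive iterations of the window satisfy
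$$\|\nabla P_{t,t+k_0}h(x)\|\le\tfrac12\big(P_{t,t+k_0}\|\nabla h\|^2(x)\big)^{1/2}\qquad(x\in\mathcal C)\tag{12}$$
for every test function $h$. To simplify notation, take $t=0$ and write $\nabla h$ for $\nabla h(\theta^{k_0})$.

**Step 1: Reduction to the diagonal.** We have $\nabla P_{0,k_0}h(x)=\mathbb E[J^\top\nabla h]$, where $J=J_{k_0}\cdots J_1$. Let $Y$ be the block diagonal matrix whose $i$-th block $Y_i$ is the product, in the same order, of the matrices $(G_t)_{ii}(A_t+B_t)_{ii}$.

The identity $H_t-G_t=G_tC_tH_t$ gives $\|J_t-G_tA_t\|\le\eta\kappa/(1-\eta\kappa_2)\le\Lambda-1$. Each factor of $Y$ is also within $\Lambda-1$ of $G_tA_t$, and $\|G_tA_t\|\le1$. Expanding the products gives
$$\|J-Y\|\le2(\Lambda^{k_0}-1)\le0.006,\qquad\|Y_i\|\le1.003.\tag{13}$$

**Step 2: One block without feedback.** Describe a trajectory by the inputs of all the maps $T_j$, and let $\mathbb P$ be its law. Fix $i$. Define a second law $\mathbb Q_i$ by changing the updates of the blocks $j\ne i$: in their two coupling arguments, replace block $i$ by the constant $x_i$. Leave the update of block $i$ unchanged.

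Under $\mathbb Q_i$, the other blocks are independent of the noise of block $i$. Given their entire path, block $i$ is therefore a one-block instance of (2) that satisfies Assumption 4.2(a) and (b). Its Jacobian is $Y_i$. It lives in a set of diameter at most $R$, so its iterates are $R^2/4$-concentrated by Hoeffding's lemma.

Apply Lemma B.3 to this one-block system and to $h$ as a function of block $i$, with $k=k_0$ and $k'=\lceil1.01R^2/\sigma^2\rceil$. The hypothesis holds because $\Lambda^{2k'}\le1.003^2<1.01$. The constant in (9) is at most $\frac53(1.003)^2\sqrt{1.26/16}<0.471$. Averaging over the other blocks gives
$$\big\|\mathbb E_{\mathbb Q_i}[Y_i^\top\nabla_ih]\big\|\le0.471\,\mathbb E_{\mathbb Q_i}\|\nabla_ih\|.\tag{14}$$

**Step 3: Restoring the feedback.** Under both laws, each input is conditionally Gaussian with variance $\sigma^2$ given the earlier inputs. By Assumption 4.2(b), the conditional means in one iteration differ by a vector of norm at most $\eta\kappa R$. This bound does not involve $p$. Hence
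$$Z_i=\frac{d\mathbb Q_i}{d\mathbb P}=\exp\Big(\sum_{t,j}\langle\delta_{t,j},\xi_{t,j}\rangle-\frac12\sum_{t,j}\|\delta_{t,j}\|^2\Big),$$
where each $\delta_{t,j}$ depends only on earlier inputs, and
$$\sum_{t,j}\|\delta_{t,j}\|^2\le\frac{k_0(\eta\kappa R)^2}{\sigma^2}\le\frac{k_0}{12000M}<5\cdot10^{-7}.$$
The analogous exponential with $2\delta$ in place of $\delta$ has mean one. Thus $\mathbb EZ_i^2\le\exp(5\cdot10^{-7})$, and $\|Z_i-1\|_{L^2(\mathbb P)}\le0.001$. By (13), (14) and the Cauchy–Schwarz inequality,
$$\big\|\mathbb E[Y_i^\top\nabla_ih]\big\|\le0.471\,\mathbb E\big[Z_i\|\nabla_ih\|\big]+1.003\,\mathbb E\big[|1-Z_i|\,\|\nabla_ih\|\big]\le0.473\big(\mathbb E\|\nabla_ih\|^2\big)^{1/2}.$$
All expectations are now under the same law $\mathbb P$. Summing the squares over $i$ and adding the error in (13) proves (12), since $0.473+0.006<\frac12$.

**Step 4: Concentration of the whole system.** Let $g$ be a $1$-Lipschitz test function, and let $1\le t\le q\le M$. Iterating (12), and using $\|J_t\|\le\Lambda$ for the leftover iterations, gives
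$$\sup_{\mathcal C}\|\nabla P_{t,q}g\|\le\Lambda^{k_0-1}2^{-\lfloor(q-t)/k_0\rfloor}.$$
By (6), the $t$-th increment of the martingale $P_{t,q}g(\theta^t)$ is, given the past, a centered function of $\xi_t$ with Lipschitz constant at most $\sigma\Lambda^{k_0}2^{-\lfloor(q-t)/k_0\rfloor}$. Gaussian concentration, applied to each increment in turn, shows that $\theta^q$ is $v$-concentrated given $\theta^0=x$, with
$$v=\tfrac43k_0\sigma^2\Lambda^{2k_0}\le22R^2.$$

**Step 5: Conclusion.** Apply Lemma B.3 to the whole system, with $k=M$ and $k'=\lceil91R^2/\sigma^2\rceil$. By (11), $\Lambda^{k'}\le1.016$, so $4v\Lambda^{2k'}\le91R^2\le k'\sigma^2$. The constant in (9) is at most
$$\tfrac53\cdot1.65\cdot1.016\cdot\sqrt{91.25/3000}<0.49.\qquad∎$$

### B.5 Proof of Theorem 4.5

Fix the partition, and let $F_t$ and $F_t'$ be the maps for the two datasets. For $\tau\in[0,1]$, run (2) with the maps $(1-\tau)F_t+\tau F_t'$. They satisfy Assumption 4.2(a) and (b). Fix a test function $h$ with values in $(0,1)$, and let $\pi(\tau)=\mathbb Eh(\theta^N)$ for this run.

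We claim that $u_t=U_t/I(\pi(\tau))$ defines a point of $\mathcal U$. Lemma B.1 gives constraints 1 and 2. For a window, Lemma 4.4 applied to $P_{t+M,N}h$ gives $D_t\le0.49D_{t+M}$. Since $L\le\Lambda<1.001$, it follows that
$$U_t\le L_2D_t\le0.49L_2D_{t+M}\le0.49L\,U_{t+M+1}\le\tfrac12U_{t+M+1}.$$

Put $\Delta_t=(F_t'-F_t)(\theta^{t-1};\theta^{t-1},\theta^t)$. It vanishes when $s_t=0$, and otherwise $\Delta_t/s$ is admissible. Differentiating (2) gives $\partial_\tau\theta^t=J_t\,\partial_\tau\theta^{t-1}+H_t\Delta_t$. Comparison with (6) yields
$$\pi'(\tau)=\sum_t\sigma_t^{-1}\mathbb E\big\langle\Delta_t,\nabla_{\xi_t}[h(\theta^N)]\big\rangle\le\sum_ts_tU_t\le\mu_K(j_0)\,I(\pi(\tau)).$$
Thus $\frac d{d\tau}\Phi^{-1}(\pi(\tau))\le\mu_K(j_0)$, and integrating over $[0,1]$ proves (1).

For each fixed partition, the Rényi divergence of order $\alpha$ is therefore at most $\alpha\mu_K(j_0)^2/2$. Under a uniformly random partition, $j_0$ is uniform. The formula for $\varepsilon_K(\alpha)$ follows, as in Ye and Shokri [2022], from the joint convexity of $(P,Q)\mapsto\int(dP/dQ)^\alpha dQ$. ∎

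### B.6 Proof of Corollary 4.7

Put $\sigma^2=2\eta o$ and take $u\in\mathcal U$, so that $\sum_tu_t^2\le\sigma^{-2}$. Suppose that, for some $E\le2$ and some integer $M'$,
$$u_t\le Eu_{t'}\quad(t\le t'\le N),\qquad u_t\le\tfrac12u_{t+M'}\quad(t+M'\le N).\tag{15}$$
Then $\sum_tu_t$ is at most twice the sum over the last $M'$ indices, and hence at most $2\sqrt{M'}/\sigma$.

Let $t_k=k\ell+j_0+1$. For $k\le K-2$, the value $u_{t_k}$ is at most $E$ times the average of $u$ over $[t_k,t_{k+1})$, and these intervals are disjoint. There are $\ell-j_0$ indices from $t_{K-1}$ to $N$, so $\sigma u_{t_{K-1}}\le\min\{1,E/\sqrt{\ell-j_0}\}$. Therefore
$$\mu_K(j_0)\le\frac s\sigma\min\Big\{1,\frac2{\sqrt{\ell-j_0}}\Big\}+\frac{2Es\sqrt{M'}}{\sigma\ell},\qquad\frac s\sigma=\frac{S_g}b\sqrt{\frac\eta{2o}}.$$

In case (a), take $M=\lceil3000R^2/\sigma^2\rceil$. Then $M\ge12000$, $M+1\le3001R^2/\sigma^2$ and $\eta\kappa M\le\frac12$, so any $M$ consecutive iterations form a window. Thus (15) holds with $M'=M+1$ and $E=1.65\ge\Lambda^M$. The last term is at most $1.65\sqrt{3001}\,S_gR/(no)\le91S_gR/(no)$.

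In case (b), $L\le1-\eta(m-\kappa)$. Thus (15) holds with $E=1$ and $M'=\lceil1/(\eta(m-\kappa))\rceil\le2/(\eta(m-\kappa))$, which gives the stated value of $\Delta$.

Finally, suppose that $\kappa\le\lambda/6002$. If $m\le o/R^2$, case (a) applies and $R/o\le\sqrt{2/(o\lambda)}$. Otherwise, case (b) applies with $m-\kappa\ge\lambda/3$. Both cases give (5). ∎

## C Proof of Theorem 4.8

**The instance.** Take $p$ scalar blocks constrained to $[-R/2,R/2]$, and put $Y(\theta)=p^{-1/2}\sum_i\theta_i$. For a record $z\in[-\frac12,\frac12]$ and a hidden scalar $\phi$, let
$$f(\theta,\phi)=\frac m2\|\theta\|^2+\kappa'\Big(\frac{\phi^2}2-\phi Y(\theta)\Big)-S_gzY(\theta).$$
This loss is multi-convex, and $\phi=Y(\theta)$ is a minimizer in $\phi$. Assumption 4.2 holds with $L_F=1-\eta m$, $\kappa_1=\kappa'$ and $\kappa_2=0$. Let one record be $\pm\frac12$ and the others $0$. With $Y_t=Y(\theta^t)$ and $\sigma^2=2\eta o$, the update is
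$$\theta_i^t=\operatorname{clip}(L_F\theta_i^{t-1}+a_t+\sigma\xi_{t,i}),\qquad a_t=\frac{\eta\kappa'Y_{t-1}\pm s_t/2}{\sqrt p},$$
where clip is the projection onto $[-R/2,R/2]$.

Consider the scalar chain $X_t=\operatorname{clip}(L_FX_{t-1}+\sigma\xi_t)$. From every state, it moves to $R/2$ with probability bounded away from zero. By Doeblin's theorem, it has a unique stationary law and converges to it geometrically in total variation, uniformly in the starting point. This law is symmetric by uniqueness. Let $X$ be stationary, and initialize the blocks independently from the same law.

Let $\tau\ge1$ be the first step at which $X$ is clipped, and define
$$\rho_k=L_F^k\,\mathbb P(\tau>k+1),\qquad\chi=\sum_{k\ge0}\rho_k.$$
The numbers $\rho_k$ are positive and decay geometrically.

**Step 1: A lower bound on $\chi$.** The derivative of $X_t$ in $\xi_q$ is $\sigma L_F^{t-q}$ if none of the steps $q,\dots,t$ is clipped, and zero otherwise. The Gaussian Poincaré inequality $\operatorname{Var}g(\xi)\le\mathbb E\|\nabla g(\xi)\|^2$ gives $\mathbb E\operatorname{Var}(X_t\mid X_0)\le\sigma^2\chi$. Letting $t\to\infty$, we obtain
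$$\mathbb EX_0^2\le\sigma^2\chi.\tag{16}$$

Let $Z_t=L_FZ_{t-1}+\sigma\xi_t$ with $Z_0=X_0$, so that $|Z_\tau|\ge R/2$. The process $L_F^tZ_t^2-\sigma^2\sum_{k<t}L_F^k$ is a supermartingale. Moreover,
$$\mathbb E\sum_{k=0}^{\tau-1}L_F^k=1+L_F\chi\le1+\chi,\qquad\mathbb EL_F^\tau=1-\eta m\,\mathbb E\sum_{k=0}^{\tau-1}L_F^k.$$
Optional stopping, Fatou's lemma and (16) give
$$\frac{R^2}4\big(1-\eta m(1+\chi)\big)\le\mathbb E[L_F^\tau Z_\tau^2]\le2\sigma^2(1+\chi).$$
Rearranging, $1\le\eta\bar\lambda(1+\chi)$, that is,
$$\eta\chi\ge(1-\eta\bar\lambda)/\bar\lambda.\tag{17}$$

**Step 2: The limit of many blocks.** Fix $N$. For a deterministic shift sequence $a\in\mathbb R^N$, let $X_{t,i}(a)$ be the path of block $i$ with these shifts. These random functions are independent and identically distributed over $i$. Each is $1$-Lipschitz in $\|a\|_1$ and is almost surely affine near $0$. Also, $\mathbb E\,\partial_{a_q}X_{t,i}(0)=\rho_{t-q}$ for $q\le t$.

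Put $W_t=p^{-1/2}\sum_iX_{t,i}(0)$. By the central limit theorem, $(W_t)_{0\le t\le N}$ converges to a centered Gaussian vector with the covariance of $X$. For the actual shifts,
$$|Y_t|\le|W_t|+\sqrt p\sum_{q\le t}|a_q|,$$
so induction on $t$ shows that $\sqrt p\,a$ is bounded in probability.

The error made in $Y_t$ by linearizing every $X_{t,i}$ at $0$ is at most $2\sqrt p\,\|a\|_1$ times the fraction of blocks that are not affine on the ball of radius $\|a\|_1$. This fraction tends to zero in probability, since $\|a\|_1$ does. The law of large numbers for the derivatives now gives
$$Y_t=W_t+\sum_{q=1}^t\rho_{t-q}\Big(\eta\kappa'Y_{q-1}\pm\frac{s_q}2\Big)+o_{\mathbb P}(1)\qquad(p\to\infty).\tag{18}$$

**Step 3: Part (a).** Choose $\kappa'=1/(\eta\chi)$, which is at most $\kappa$ by (17). Then $\omega_k=\rho_{k-1}/\chi$, for $k\ge1$, is an aperiodic probability distribution with finite mean. Define its renewal sequence by $g_0=1$ and $g_k=\sum_{j=1}^k\omega_jg_{k-j}$. It lies in $(0,1]$, and by the renewal theorem it converges to $1/\sum_kk\omega_k>0$. Hence $g_*=\inf_kg_k>0$.

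Solving (18) gives
$$Y_N=\sum_{t=0}^Ng_{N-t}W_t\pm\frac\chi2\sum_{q=1}^Ns_q\,g_{N-q+1}+o_{\mathbb P}(1).$$
For every $j_0$, the limit is Gaussian. Its mean has absolute value at least $Ks\chi g_*/2$, and its variance is at most $2(N+1)\sum_{k\ge0}|\operatorname{Cov}(X_0,X_k)|=O(K)$. The ratio of the absolute mean to the standard deviation is therefore at least $c'\sqrt K$, with $c'>0$ independent of $K$.

For large $p$, the event $\{Y_N>0\}$ thus has probability at least $\frac12$ under one dataset and at most $e^{-c'^2K/2}$ under the other. This holds for every $j_0$, and hence also for a random partition. By data processing, the Kullback–Leibler divergence of the outputs is at least $c'^2K/4-\log2$. Every Rényi divergence of order $\alpha>1$ is at least as large.

**Step 4: Part (b).** Take $\kappa'=0$. By (16) and (18), applying (1) to the event $\{Y_N>0\}$ and letting $p\to\infty$ gives
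$$\mu\ge\frac{\sum_q\rho_{N-q}s_q}{\sigma\sqrt\chi}$$
for every $j_0$. Average over $j_0$, let $K\to\infty$ and use (17) to obtain
$$\mu\ge\frac{s\sqrt\chi}{\ell\sigma}=\frac{S_g\sqrt{\eta\chi}}{n\sqrt{2o}}\ge\frac{S_g}{2n\sqrt{o\bar\lambda}}.$$

For the other term, take one block with $f=\theta^2/(2\eta)-S_gz\theta$, and put the differing record in the last batch. The gradient step is then constant in $\theta$, so Assumption 4.2 holds. The output is $\operatorname{clip}(\pm s/2+\sigma\xi)$, and the event that it is positive forces $\mu\ge s/\sigma$. ∎

## D Privacy Bound Comparison

We prove Proposition 4.6. Fix $u\in\mathcal U$.

(a) Put $S_t=\sum_{q\le t}s_qu_q$ and $E_t=\sum_{q\le t}\sigma_q^2u_q^2$. We show by induction that $S_t^2\le e_tE_t$. If $s_t=s$, the Cauchy–Schwarz inequality gives
$$S_t\le\sqrt{e_{t-1}E_{t-1}}+\frac s{\sigma_t}\,\sigma_tu_t\le\sqrt{e_tE_t}.$$
If $s_t=0$, constraint 2 with $L=L_F$ gives
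$$E_{t-1}\le u_t^2\sum_{q<t}\sigma_q^2L_F^{2(t-q)}=L_F^2v_{t-1}u_t^2.$$
Hence $v_tE_{t-1}\le L_F^2v_{t-1}E_t$, and $S_t^2=S_{t-1}^2\le e_{t-1}E_{t-1}\le e_tE_t$. Since $E_N\le1$, the claim follows.

(b) Summation by parts, constraint 2 and then constraint 1 give
$$\sum_ts_tu_t=\sum_ta_tu_t+\sum_{t=1}^{N-1}z_t(u_t-Lu_{t+1})\le\Big(\sum_t\frac{a_t^2}{\sigma_t^2}\Big)^{1/2}.\qquad∎$$
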